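# The Number of Parameters in Variational Inequality Approaches to Generalized Nash Equilibrium Problems with Nonseparable Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone game with $N$ players and $m$ separable shared constraints, Nabetani, Tseng and Fukushima obtain the generalized Nash equilibria (GNEs) from monotone variational inequalities (VIs) with $(N-1)m$ parameters. We ask how many parameters are needed without separability. We consider convex $C^2$ constraints, strongly monotone games, and GNEs satisfying the linear independence constraint qualification. We show that the least number of parameters equals the largest dimension of a set of such GNEs, and we express it through the inertia of a matrix of second derivatives of the constraints. Our optimal family of VIs has countably many Lipschitz charts and loses an arbitrarily small part of the modulus of monotonicity. There is no loss if the constraint Hessians are positive definite and only strictly complementary GNEs are sought.

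We then consider a compact feasible set given by one constraint with positive definite Hessian, with at least two variables per player. For two players, one parameter suffices if and only if the set can be described by a sum of convex functions of the individual strategies. For more players, such a description is not necessary, but whenever $N-1$ parameters suffice, there is a resource-directed parametrization with $N-1$ parameters.

**Key words.** Generalized Nash equilibrium, parametrized variational inequality, monotonicity, separability, inertia, Hausdorff dimension.

## 1 Introduction

A generalized Nash equilibrium problem (GNEP) with shared constraints often has a continuum of solutions. If the game is strongly monotone, the usual variational inequality (VI) formulation returns just one of them. Nabetani, Tseng and Fukushima [13] reach the others through two parametrized families of VIs. The price-directed family charges the players individual prices for the shared resources, and the resource-directed family gives them quotas. With $N$ players and $m$ shared constraints, each family has $(N-1)m$ parameters, however many variables the players control.

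Both families rely on the constraints being *separable*, that is, sums of convex functions of the individual strategies. Separability is used to define the quotas and to prove that the price-directed VIs are monotone [13, Assumption B and Proposition 3.1]. Rosen's weighted VIs [16] do not need it, but they can fail to be monotone [13, Section 3.3]. This difficulty is also noted in recent work on equilibrium selection [8]. Other ways of describing or computing the set of GNEs are given in [4, 6, 7, 12]. To our knowledge, it has not been asked whether some other family of monotone VIs could handle nonseparable constraints with equally few parameters.

The known structure theory suggests that one might. Dorsch, Jongen and Shikhman [3] proved, without separability, that for generic data the Fritz John points and their multipliers form a Lipschitz manifold of dimension $(N-1)k$, where $k$ is the number of active shared constraints.

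In this paper we show that the correct count is larger. It is the maximum $p^*$ of $(N-1)k+\kappa$, where $\kappa$ is a number of negative eigenvalues determined by the constraints alone. The following statements concern strongly monotone games and GNEs at which the linear independence constraint qualification (LICQ) holds.

- The largest dimension of the set of such GNEs is $p^*$. This is also the least number of parameters in a Lipschitz family of VIs that finds them all, if countably many charts and an arbitrarily small loss of modulus are allowed (Theorems 3.1 and 3.2).
- The lower bound is not due to exceptional games. Given any smooth game in the class considered, a family with fewer than $p^*$ parameters misses GNEs for a set of linear cost perturbations of positive measure (Theorem 3.3).
- For two players with $n_1$ and $n_2$ variables who share an ellipsoid with Hessian $H$, we have $p^*=\min\{1+\operatorname{rank}H_{12},\,n_1,\,n_2\}$ (Proposition 4.1).
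- Suppose the feasible set is a compact body given by one constraint with positive definite Hessian, and each player has at least two variables. Then $p^*=N-1$ forces the existence of a resource-directed parametrization. For $N=2$ it forces separability, with convex summands that we do not claim to be differentiable (Theorems 4.1 and 4.2).

Several of our tools have precedents. McCann, Pass and Warren [11] and Pass [14] bound the dimension of optimal transport plans by the signature of a form built from mixed second derivatives. Restoring monotonicity by a quadratic penalty is the augmented Lagrangian device; see [15]. The differential condition in Theorem 4.1 is akin to Leontief's separability condition [10], although ours is imposed on a single level set. The change of scale in Theorem 4.2 is in the spirit of [2, 9].

Section 2 gives the definitions and a motivating example. Section 3 determines the number of parameters. Section 4 treats a single shared constraint, and Section 5 lists what remains open.

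We write $N_C(x)$ for the normal cone to a convex set $C$ at $x$. The problem $\mathrm{VI}(G,C)$ is to find $x\in C$ with $-G(x)\in N_C(x)$. A map $G$ has *modulus* $\alpha\in\Re$ on $C$ if $\langle G(x)-G(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in C$. Definiteness of a possibly nonsymmetric matrix refers to its quadratic form, and $\mathrm{Id}$ is the identity matrix. The dimension of a set is its Hausdorff dimension.

## 2 Problem Formulation and Assumptions

There are $N\ge2$ players. Player $\nu$ controls $x_\nu\in\Re^{n_\nu}$, and we write $x=(x_\nu,x_{-\nu})\in\Re^n$. The constraints are given by sets $X_\nu\subseteq\Re^{n_\nu}$ and a map $g:\Re^n\to\Re^m$. Put

$$X^0:=\prod_\nu X_\nu,\qquad X:=\{x\in X^0\mid g(x)\le0\},$$

$$K_\nu(x_{-\nu}):=\{y\mid (y,x_{-\nu})\in X\},\qquad K(x):=\prod_\nu K_\nu(x_{-\nu}).$$

Let $I(x):=\{i\mid g_i(x)=0\}$. We call $x\in X$ *regular* if the LICQ of [13] holds there, that is, if for every $\nu$

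$$\sum_{i\in I(x)}\xi_i\nabla_{x_\nu}g_i(x)\in N_{X_\nu}(x_\nu)-N_{X_\nu}(x_\nu)\quad\Longrightarrow\quad \xi=0 .$$

The following assumption is in force throughout.

**Assumption A.** *Each $X_\nu$ is closed and convex with nonempty interior, each $g_i$ is convex and of class $C^2$, and $X$ contains a regular point.*

The constraints stay fixed while the costs vary. A *game* is a tuple of $C^2$ functions $\theta_\nu:\Re^n\to\Re$, with $\theta_\nu$ convex in $x_\nu$. Its map is $F:=(\nabla_{x_\nu}\theta_\nu)_{\nu=1}^N$. A point $x\in X$ is a GNE if each $x_\nu$ minimizes $\theta_\nu(\cdot,x_{-\nu})$ on $K_\nu(x_{-\nu})$, or equivalently, if $x$ solves $\mathrm{VI}(F,K(x))$. For $\delta\ge0$, let $\mathcal G_\delta$ be the class of games whose map has some modulus $\alpha>\delta$ on $\Re^n$. Thus $\mathcal G_0$ is the class of all strongly monotone games.

For $\lambda=(\lambda_\nu)_{\nu=1}^N\in\Re^{Nm}$, define

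$$\Phi(x,\lambda):=\big(\nabla_{x_\nu}g(x)\lambda_\nu\big)_{\nu=1}^N,\qquad L(x):=\{\lambda\ge0\mid\lambda_{\nu,i}=0\text{ for } i\notin I(x)\},$$

where $\nabla_{x_\nu}g(x)$ has columns $\nabla_{x_\nu}g_i(x)$. We call $(x,\lambda)$ a *KKT pair* if

$$x\in X,\qquad\lambda\in L(x),\qquad 0\in F(x)+\Phi(x,\lambda)+N_{X^0}(x).\tag{1}$$

If (1) holds, then $x$ is a GNE. Conversely, a regular GNE satisfies (1) with a unique $\lambda$ [13, Section 2]. It is *strictly complementary* if $\lambda_{\nu,i}>0$ for all $\nu$ and all $i\in I(x)$.

The next definition allows a parameter to change both the map and the feasible set of a VI.

**Definition 2.1.** Let $\delta\ge0$. A *chart with loss $\delta$* consists of an open set $T\subseteq\Re^q$ and, for each $t\in T$, a nonempty closed convex set $C_t\subseteq\Re^n$ and a continuous map $G_t:C_t\to\Re^n$ with modulus $-\delta$. We require that, for every game in $\mathcal G_\delta$, the solution $x_F(t)$ of $\mathrm{VI}(F+G_t,C_t)$ be locally Lipschitz in $t$. A *$p$-parameter family with loss $\delta$* is a finite or countable collection of such charts with $q\le p$. The family *finds* the points $x_F(t)$.

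The solution exists and is unique because $F+G_t$ is strongly monotone [5, Theorem 2.3.3]. The Lipschitz requirement excludes space-filling curves. Loss $0$ means that every VI in the family keeps the full modulus of $F$.

The price-directed family of [13] has $C_t=X$ and $G_t=\Phi(\cdot,\omega)$, where $\min_\nu\omega_{\nu,i}=0$ for each $i$ and $t=(\omega_\nu-\omega_N)_{\nu<N}$. For separable $g$, it is a single chart with $(N-1)m$ parameters and loss $0$. The following example shows what can happen otherwise.

**Example 1.** Let $N=2$, $m=1$, $X_1=X_2=\Re^d$, and

$$\theta_1(x)=\theta_2(x)=\tfrac12\|x_1\|^2+\tfrac12\|5x_1+x_2\|^2,\qquad g(x)=\|x_1\|^2+\|x_2\|^2+\langle x_1,x_2\rangle-1 .$$

The game is strongly monotone and $X$ is an ellipsoid. If $x_2=-\tau x_1$, then

$$F(x)=\big((26-5\tau)x_1,\ (5-\tau)x_1\big),\qquad\nabla g(x)=\big((2-\tau)x_1,\ (1-2\tau)x_1\big).$$

Hence every boundary point of this form with $2<\tau<5$ is a regular GNE, with multipliers $\lambda_1=\frac{26-5\tau}{\tau-2}$ and $\lambda_2=\frac{5-\tau}{2\tau-1}$. These points form a manifold of dimension $d$. At least $d$ parameters are needed to find them, although $(N-1)m=1$.

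## 3 The Least Number of Parameters

Let $J(x,\lambda)$ be the Jacobian of $\Phi(\cdot,\lambda)$ at $x$. Its $(\nu,\mu)$ block is $\sum_i\lambda_{\nu,i}\nabla^2_{x_\nu x_\mu}g_i(x)$. Put

$$E_\nu(x):=\{v_\nu\mid\langle\nabla_{x_\nu}g_i(x),v_\nu\rangle=0\ \ \forall i\in I(x)\},\qquad E(x):=\prod_\nu E_\nu(x).$$

Along a direction in $E(x)$, no player changes its use of any exhausted resource to first order.

**Definition 3.1.** The *index* $\kappa(x)$ is the largest dimension of a subspace of $E(x)$ on which $J(x,\lambda)$ is negative definite for some $\lambda\in L(x)$. We set

$$p^*:=\max\{(N-1)|I(x)|+\kappa(x)\mid x\text{ regular}\}.\tag{2}$$

If $g$ is separable, then $J(x,\lambda)$ is positive semidefinite for $\lambda\ge0$, so $\kappa\equiv0$. In general, $J(x,\lambda)$ is positive semidefinite on each factor $E_\nu(x)$. Since $\dim E_\nu(x)=n_\nu-|I(x)|$ at regular points, it follows that

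$$p^*\le n-\max_\nu n_\nu .\tag{3}$$

The right-hand side is the number of parameters needed to list the strategies of all players but one.

We use the following classical lemma of Finsler; see [1].

**Lemma 3.1.** *Let $A$ and $R$ be quadratic forms on $\Re^n$, with $R$ positive semidefinite. If $A(v)>0$ for every $v\ne0$ with $R(v)=0$, then $A+cR$ is positive definite for all large $c$.*

Whenever a point $\bar x$ and its active set $I=I(\bar x)$ are fixed, we write $k:=|I|$, $g_I:=(g_i)_{i\in I}$ and $B_\nu:=\nabla_{x_\nu}g_I(\bar x)^T$. We then regard multipliers that vanish outside $I$ as elements of $\Re^{Nk}$.

### 3.1 A Family with $p^*$ Parameters

We modify the price-directed family in two ways. A player's prices rise with its own use of the resources, and $\kappa$ further parameters fix the position of $x$ along the negative directions of $J$.

**Theorem 3.1.**

(a) *For every $\delta>0$, there is a $p^*$-parameter family with loss $\delta$ that finds all regular GNEs of all games in $\mathcal G_\delta$.*

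(b) *If every $\nabla^2g_i$ is positive definite on $X$, there is a $p^*$-parameter family with loss $0$ that finds all regular, strictly complementary GNEs of all games in $\mathcal G_0$.*

*Proof.* (a) The single problem $\mathrm{VI}(F,X)$ finds any GNE with $I(x)=\emptyset$. Fix a regular $\bar x$ with $I=I(\bar x)\neq\emptyset$, fix $\bar\lambda\in L(\bar x)$, and put $\bar J:=J(\bar x,\bar\lambda)$.

Diagonalize the quadratic form of $\bar J$ on $E(\bar x)$ in an orthonormal basis. Let the rows of $P$ be the basis vectors belonging to negative eigenvalues. Then $P$ has $j\le\kappa(\bar x)$ rows, and $\bar J$ is positive semidefinite on $E(\bar x)\cap\ker P$. By Lemma 3.1, there is $c>0$ with

$$v^T\bar Jv+\delta\|v\|^2+c\sum_\nu\|B_\nu v_\nu\|^2+c\|Pv\|^2>0\qquad\forall v\ne0.\tag{4}$$

For $\omega\in\Re^{Nk}$ and $s\in\Re^j$, define

$$G_{\omega,s}(x):=\Phi\Big(x,\big(\omega_\nu+cB_\nu(x_\nu-\bar x_\nu)\big)_{\nu=1}^N\Big)+cP^T\big(P(x-\bar x)-s\big).$$

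Its Jacobian does not depend on $s$. Inequality (4) says that this Jacobian plus $\delta\,\mathrm{Id}$ is positive definite at $(x,\omega)=(\bar x,\bar\lambda)$. Choose $\eta>0$ so that this remains true for $\|x-\bar x\|\le\eta$ and $\|\omega-\bar\lambda\|_\infty\le2\eta$. Then $G_{\omega,s}$ has modulus $-\delta$ on $C:=\{x\in X\mid\|x-\bar x\|\le\eta\}$ for these $\omega$.

Fix $\omega_N:=\bar\lambda_N-\eta\mathbf 1$, where $\mathbf 1$ is the vector of ones. Let $T$ be the set of $t=(\omega_1,\dots,\omega_{N-1},s)$ with $\|\omega_\nu-\bar\lambda_\nu\|_\infty<2\eta$ for all $\nu<N$, and put $G_t:=G_{\omega,s}$ and $C_t:=C$. If $F$ has modulus $\alpha>\delta$, adding the two variational inequalities gives

$$(\alpha-\delta)\|x_F(t)-x_F(t')\|\le\max_{x\in C}\|G_t(x)-G_{t'}(x)\| .$$

Since $G_t$ is affine in $t$, the map $x_F$ is Lipschitz. We have obtained a chart with $(N-1)k+j\le p^*$ parameters.

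Now let $(x,\lambda)$ be a KKT pair of a game in $\mathcal G_\delta$, with $I(x)=I$. Set

$$\pi:=\lambda_N-\omega_N-cB_N(x_N-\bar x_N),\qquad s:=P(x-\bar x),$$

$$\omega_\nu:=\lambda_\nu-\pi-cB_\nu(x_\nu-\bar x_\nu)\qquad(\nu<N).$$

At $(x,\lambda)=(\bar x,\bar\lambda)$, these formulas give $\pi=\eta\mathbf 1$ and $\omega_\nu=\bar\lambda_\nu-\eta\mathbf 1$. Hence $\pi\ge0$, $t\in T$ and $x\in C$ for all $(x,\lambda)$ in a neighborhood of $(\bar x,\bar\lambda)$ that does not depend on the game. Moreover,

$$G_t(x)+\nabla g_I(x)\pi=\Phi(x,\lambda).$$

By (1), $-F(x)-G_t(x)\in N_X(x)\subseteq N_C(x)$, so $x=x_F(t)$.

For each $I$, countably many of these neighborhoods cover the pairs $(x,\lambda)$ with $x$ regular, $I(x)=I$ and $\lambda\in L(x)$. The corresponding charts form the required family.

(b) We need only consider $\bar\lambda\in\Re^{Nk}_{++}$. Let the rows of $P$ now be the basis vectors belonging to nonpositive eigenvalues. For small $\varepsilon>0$, we have $\bar\lambda-\varepsilon\mathbf 1\in L(\bar x)$, and

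$$J(\bar x,\bar\lambda-\varepsilon\mathbf 1)=\bar J-\varepsilon\sum_{i\in I}\nabla^2g_i(\bar x)$$

is negative definite on the row space of $P$. Thus $P$ still has at most $\kappa(\bar x)$ rows. Since $\bar J$ is positive definite on $E(\bar x)\cap\ker P$, inequality (4) holds with $\delta=0$ for large $c$. The rest of the proof is unchanged. $\square$

### 3.2 Games with a $p^*$-Dimensional Set of Equilibria

We first move away from the individual constraints.

**Lemma 3.2.** *The maximum in (2) is attained in the interior of $X^0$.*

*Proof.* Let $\bar x$ attain it. The lineality space of the tangent cone to $X_\nu$ at $\bar x_\nu$ is $N_{X_\nu}(\bar x_\nu)^\perp$. By regularity, $B_\nu$ maps this space onto $\Re^k$. Adding a suitable element of it to an interior point of the tangent cone, we obtain an interior point $v_\nu$ of that cone with $B_\nu v_\nu=0$.

Near $\bar x$, the set $\{g_I=0\}$ is a manifold, and it contains a $C^1$ curve leaving $\bar x$ with velocity $(v_\nu)_\nu$. For small positive times, this curve lies in the interior of $X^0$, has active set $I$, and consists of regular points. Along it, $J$ and $E$ vary continuously, so the index is at least $\kappa(\bar x)$ for small times. $\square$

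Suppose $p^*>0$. Let $I\ne\emptyset$ be the active set of a point given by Lemma 3.2, and put $\kappa^*:=p^*-(N-1)k$. Given $\delta\ge0$, let $\Gamma$ be the set of pairs $(x,\lambda)$ such that

- $x$ is a regular point in the interior of $X^0$, $I(x)=I$, and $\lambda\in\Re_{++}^{Nk}$;
- $J(x,\lambda)+\delta\,\mathrm{Id}$ is negative definite on some $\kappa^*$-dimensional subspace of $E(x)$.

This set is nonempty, because a multiplier attaining the index can be perturbed to a positive one and then scaled up. It is open in $\{g_I=0\}\times\Re^{Nk}$ and is a manifold of dimension $n+(N-1)k$. It is also invariant under $\lambda\mapsto\tau\lambda$ for $\tau\ge1$.

**Lemma 3.3.** *Every point of $\Gamma$ has a neighborhood in $\Gamma$ carrying a $C^1$ submersion with the following property. Each fiber is a $C^1$ graph over a $p^*$-dimensional submanifold of $\Re^n$, and consists of KKT pairs of a single game in $\mathcal G_\delta$.*

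*Proof.* Let the point be $(\bar x,\bar\lambda)$, and translate so that $\bar x=0$. Put $\bar J:=J(0,\bar\lambda)$, and let $V\subseteq E(0)$ be a subspace as in the definition of $\Gamma$. Let the $n-Nk-\kappa^*$ rows of $Q$ be an orthonormal basis of $E(0)\cap V^\perp$. By Lemma 3.1, there is $c>0$ with

$$-v^T\bar Jv+c\sum_\nu\|B_\nu v_\nu\|^2+c\|Qv\|^2>\delta\|v\|^2\qquad\forall v\ne0.\tag{5}$$

Put $\ell_\nu(x):=\sum_{\mu\ne\nu}B_\mu x_\mu$, which does not depend on $x_\nu$. Consider the map

$$(x,\lambda)\mapsto(a,b):=\big((\lambda_\nu-c\,\ell_\nu(x))_{\nu=1}^N,\ Qx\big).$$

It is a submersion on $\Gamma$ near $(0,\bar\lambda)$, since $\lambda$ varies freely and $E(0)$ is tangent to $\{g_I=0\}$. Its fiber over $(a,b)$ is locally a graph over $\{x\mid g_I(x)=0,\ Qx=b\}$. This is a manifold of dimension $n-k-(n-Nk-\kappa^*)=p^*$.

Define

$$\tilde\theta^{a,b}_\nu(x):=-\langle a_\nu+c\,\ell_\nu(x),\,g_I(x)\rangle+\frac c2\|g_I(x)\|^2+\frac c2\|Qx-b\|^2 .$$

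On the fiber over $(a,b)$, the map $(\nabla_{x_\nu}\tilde\theta_\nu^{a,b})_\nu$ equals $-\Phi(x,\lambda)$. At $x=0$ and $(a,b)=(\bar\lambda,0)$, its Jacobian has the quadratic form

$$-v^T\bar Jv-c\sum_{\nu}\sum_{\mu\ne\nu}\langle B_\nu v_\nu,B_\mu v_\mu\rangle+c\Big\|\sum_\nu B_\nu v_\nu\Big\|^2+c\|Qv\|^2,$$

which is the left-hand side of (5).

It remains to make the monotonicity global. Let $q_\nu$ be the second-order Taylor polynomial of $\tilde\theta_\nu^{\bar\lambda,0}$ at $0$. Let $\chi$ be a smooth function that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Set

$$\theta_\nu^{a,b}(x):=q_\nu(x)+\chi(x/\rho)\big(\tilde\theta_\nu^{a,b}(x)-q_\nu(x)\big).$$

On $\|x\|\le2\rho$, the function $\tilde\theta_\nu^{\bar\lambda,0}-q_\nu$ and its first and second derivatives are $o(\rho^2)$, $o(\rho)$ and $o(1)$, respectively. Hence $\nabla^2\theta_\nu^{\bar\lambda,0}\to\nabla^2q_\nu$ uniformly on $\Re^n$ as $\rho\to0$. For fixed $\rho$, the Hessians depend continuously on $(a,b)$ in the uniform norm.

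By (5), we can therefore fix $\rho$ so that $\theta^{a,b}$ is a game in $\mathcal G_\delta$ for all $(a,b)$ near $(\bar\lambda,0)$. The points of the fiber with $\|x\|<\rho$ satisfy (1) for this game. $\square$

**Theorem 3.2.** *Let $\delta\ge0$.*

(a) *The maximum, over games in $\mathcal G_\delta$, of the dimension of the set of regular GNEs is $p^*$.*

(b) *If a $p$-parameter family with loss $\delta$ finds all regular, strictly complementary GNEs of all games in $\mathcal G_\delta$, then $p\ge p^*$. In particular, both parts of Theorem 3.1 use the least possible number of parameters.*

*Proof.* For a fixed game, the points found by a $p$-parameter family form a countable union of locally Lipschitz images of sets of dimension at most $p$. They therefore form a set of dimension at most $p$. Every strongly monotone game lies in $\mathcal G_{\delta'}$ for some $\delta'>0$, so Theorem 3.1(a) gives the upper bound in (a).

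If $p^*=0$, the bound is attained by $F(x)=(\delta+1)(x-\bar x)$ with $\bar x$ regular. If $p^*>0$, Lemma 3.3 gives a game with a $p^*$-dimensional manifold of regular, strictly complementary GNEs. This completes the proof of (a) and proves (b). $\square$

**Remark 3.1.** The argument for (b) applies to any method whose output is a locally Lipschitz function of its parameters, even one designed for the particular game. It also shows that the count $(N-1)m$ of [13] is optimal for separable constraints whenever all $m$ of them are active at some regular point.

### 3.3 Linear Perturbations of a Given Game

In view of [3], the games in Lemma 3.3 are degenerate when $\kappa^*>0$. One might hope that fewer parameters suffice for almost all games. The next theorem rules this out.

**Theorem 3.3.** *Let $\delta\ge0$, and consider a $p$-parameter family with loss $\delta$ and $p<p^*$. For every game $\theta\in\mathcal G_\delta$, there is a nonempty open set $O\subseteq\Re^n$ with the following property. For almost every $z\in O$, the game with costs $\theta_\nu(x)+\langle z_\nu,x_\nu\rangle$ has a manifold of regular, strictly complementary GNEs, of positive dimension, of which the family finds only a null subset.*

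*Proof.* Let $Z$ be the set of $(x,\lambda)\in\Gamma$ such that, for some chart and some $t$,

$$x\in C_t\quad\text{and}\quad\Phi(x,\lambda)\in G_t(x)+N_{C_t}(x).\tag{6}$$

If $(x,\lambda)\in\Gamma$ is a KKT pair of any game in $\mathcal G_\delta$, then the map of that game equals $-\Phi(x,\lambda)$ at $x$. So the family finds $x$ in that game if and only if $(x,\lambda)\in Z$.

We check that $Z$ is measurable. In a given chart, let $\xi(t,y)$ be the solution $x_F(t)$ for the map $F(x)=(\delta+1)x-y$. It is continuous in $t$ and $1$-Lipschitz in $y$, hence jointly continuous. Condition (6) is equivalent to

$$\xi\big(t,(\delta+1)x+\Phi(x,\lambda)\big)=x .$$

Thus $Z$ is a countable union of projections of $\sigma$-compact sets, and is $\sigma$-compact.

Each fiber in Lemma 3.3 consists of KKT pairs of one game, so it meets $Z$ in a set of dimension at most $p<p^*$. By Fubini's theorem, $Z$ is null in $\Gamma$.

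Let $F$ be the map of $\theta$, and define $\Psi:\Gamma\to\Re^n$ by $\Psi(x,\lambda):=-F(x)-\Phi(x,\lambda)$. The fiber $\Psi^{-1}(z)$ consists of KKT pairs of the game perturbed by $z$. Fix $(\bar x,\bar\lambda)\in\Gamma$. The determinant of the compression of $F'(\bar x)+\tau J(\bar x,\bar\lambda)$ to $E(\bar x)$ is a polynomial in $\tau$ that does not vanish at $0$. Choose $\tau\ge1$ at which it does not vanish.

At $(\bar x,\tau\bar\lambda)$, the derivative of $\Psi$ maps the variations of $\lambda$ onto $E(\bar x)^\perp$. It maps the variations of $x$ in $E(\bar x)$ onto a complement of $E(\bar x)^\perp$. Hence $\Psi$ is a submersion on a neighborhood of this point. Let $O$ be the image of that neighborhood.

The fibers in this neighborhood have dimension $(N-1)k>0$, and by Fubini's theorem almost all of them meet $Z$ in a null set. On each fiber, regularity makes $\lambda$ a $C^1$ function of $x$. The fiber therefore projects diffeomorphically onto a manifold of GNEs. $\square$

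## 4 The Case of a Single Shared Constraint

In this section $m=1$ and $X_\nu=\Re^{n_\nu}$. We write $w_\nu:=\nabla_{x_\nu}g$ and $H_{\nu\mu}:=\nabla^2_{x_\nu x_\mu}g$. A point with $g(x)=0$ is regular if and only if all $w_\nu(x)$ are nonzero, and then $E_\nu(x)=w_\nu(x)^\perp$. At such a point, let $M_{\nu\mu}(x):E_\mu(x)\to E_\nu(x)$ be $H_{\nu\mu}(x)$ followed by the orthogonal projection onto $E_\nu(x)$.

**Lemma 4.1.** *At a regular boundary point, $\kappa(x)=0$ if and only if $M_{\nu\mu}(x)=0$ for all $\nu\ne\mu$. If $N=2$, then $\kappa(x)=\operatorname{rank}M_{12}(x)$.*

*Proof.* On $E(x)$, the quadratic form of $J(x,\lambda)$ is $\sum_{\nu,\mu}\lambda_\nu\langle v_\nu,M_{\nu\mu}v_\mu\rangle$. It is nonnegative if the off-diagonal blocks vanish. If $N=2$, it is nonnegative on $E_1\times\ker M_{12}$, so $\kappa(x)\le\operatorname{rank}M_{12}$.

For the reverse bounds, fix $\nu\ne\mu$. Take $\lambda_\nu=1$ and the other multipliers zero. Let $v_\nu$ lie in the range of $M_{\nu\mu}$, let $v_\mu=-\tau M_{\nu\mu}^Tv_\nu$, and let the other blocks vanish. The form becomes

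$$\langle v_\nu,M_{\nu\nu}v_\nu\rangle-\tau\|M_{\nu\mu}^Tv_\nu\|^2,$$

which is negative definite for large $\tau$. Hence $\kappa(x)\ge\operatorname{rank}M_{\nu\mu}$. $\square$

### 4.1 Ellipsoids

**Proposition 4.1.** *Let $N=2$ and $g(x)=\frac12x^THx-1$, with $H$ symmetric and positive definite. Then*

$$p^*=\min\{1+\operatorname{rank}H_{12},\ n_1,\ n_2\}.$$

*Proof.* Every direction is an outer normal of $X$, so $E_1(x)$ and $E_2(x)$ can be any pair of hyperplanes through the origin. The rank of $H_{12}$ on such a pair is at most $j:=\min\{\operatorname{rank}H_{12},n_1-1,n_2-1\}$. It equals $j$ if the hyperplanes contain the first $j$ left and right singular vectors. Now apply Lemma 4.1. $\square$

**Remark 4.1.** If $j:=\operatorname{rank}H_{12}<\min\{n_1,n_2\}$, a single explicit chart is optimal. Write $H_{12}=U^TW$, where $U$ and $W$ have $j$ rows, and put $D:=(U,\,-W)$. For $(t,s)\in\Re\times\Re^j$, set $\omega:=(\max\{t,0\},\max\{-t,0\})$ and

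$$G_{t,s}(x):=\Phi(x,\omega)+\tfrac14|t|\,D^T(Dx-s),\qquad C_{t,s}:=X .$$

The Jacobian of $G_{t,s}$ has the quadratic form

$$\omega_1v_1^TH_{11}v_1+\omega_2v_2^TH_{22}v_2+\tfrac14|t|\,\|Uv_1+Wv_2\|^2,$$

so the loss is $0$. For any KKT pair $(x,\lambda)$, the point $x$ is found at $t=\lambda_1-\lambda_2$, $s=Dx$.

A Euclidean ball is separable and has $p^*=N-1$. Ellipsoids arbitrarily close to it attain the worst value allowed by (3).

**Example 2.** Let $n_\nu=d$ for all $\nu$. For $R>1$ and $\eta>0$, put $\lambda_\nu:=R^\nu$, and let $g(x)=\frac12x^THx-1$ with

$$H_{\nu\nu}:=(1-\eta)\,\mathrm{Id},\qquad H_{\nu\mu}:=\frac{2\sqrt{\lambda_\nu\lambda_\mu}}{\lambda_\nu+\lambda_\mu}\,\mathrm{Id}\quad(\nu\ne\mu).$$

As $R\to\infty$ and $\eta\to0$, the matrix $H$ tends to the identity. A direct computation gives

$$v^TJ(x,\lambda)v=\Big\|\sum_\nu\sqrt{\lambda_\nu}\,v_\nu\Big\|^2-\eta\sum_\nu\lambda_\nu\|v_\nu\|^2 .$$

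Take a boundary point at which all $w_\nu$ are equal. The form is negative definite on the subspace of $E(x)$ where $\sum_\nu\sqrt{\lambda_\nu}v_\nu=0$, which has dimension $(N-1)(d-1)$. Together with (3), this gives $p^*=(N-1)d$.

### 4.2 Resource-Directed Parametrization without Separability

We now determine when $N-1$ parameters suffice. For the rest of this section we assume the following.

**Assumption B.** *We have $n_\nu\ge2$ for all $\nu$, the set $X=\{g\le0\}$ is compact, $g$ takes a negative value, and $\nabla^2g$ is positive definite on $X$.*

The unit normal $\nabla g/\|\nabla g\|$ is then a $C^1$ diffeomorphism from $\partial X$ onto the unit sphere [17, Section 2.5]. In particular, regular points are dense in $\partial X$, and $p^*\ge N-1$.

Fix unit vectors $e_\nu\in\Re^{n_\nu}$, and let $\Delta:=\{r\in\Re^N_{++}\mid\sum_\nu r_\nu=1\}$. For $r\in\Delta$, let $z(r)$ be the point of $\partial X$ with outer normal $(r_\nu e_\nu)_{\nu=1}^N$, and put $X^r:=K(z(r))$. These product sets will play the role of the quota sets of [13].

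**Theorem 4.1.** *Under Assumption B, the following are equivalent.*

(a) *$p^*=N-1$.*

(b) *$M_{\nu\mu}(x)=0$ for all $\nu\ne\mu$ and all regular $x\in\partial X$.*

(c) *$K(x)\subseteq X$ for all regular $x\in\partial X$.*

*If they hold, then in any game every regular GNE on $\partial X$ solves $\mathrm{VI}(F,X^r)$ for some $r\in\Delta$, with each block on the boundary of the corresponding factor of $X^r$. Conversely, every such solution is a GNE.*

*Proof.* Lemma 4.1 shows that (a) and (b) are equivalent.

For regular $x\in\partial X$, the function $g(\cdot,x_{-\nu})$ takes a negative value. Its zero set is therefore $S_\nu(x):=\partial K_\nu(x_{-\nu})$, and $w_\nu$ does not vanish on it. This set is a $C^2$ hypersurface, and it is connected because $n_\nu\ge2$.

Assume (c). Given $v_\nu\in E_\nu(x)$ and $v_\mu\in E_\mu(x)$, choose $C^2$ curves in $S_\nu(x)$ and $S_\mu(x)$ through $x_\nu$ and $x_\mu$ with these velocities. Substituting them into $g$ gives a nonpositive function of two real variables that vanishes on both axes. Its Hessian at the origin is negative semidefinite with zero diagonal. Its off-diagonal entry $v_\nu^TH_{\nu\mu}v_\mu$ must then vanish, which is (b).

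Now assume (b). By a *$\nu$-path* we mean a $C^1$ path $x(s)$, $0\le s\le1$, in $\partial X$ that starts at a regular point and changes only the block $x_\nu$.

*Step 1. A $\nu$-path consists of regular points, and $w_\mu/\|w_\mu\|$ is constant along it for every $\mu\neq\nu$.*

We know that $w_\nu\ne0$ on the whole path. As long as the path is regular, we have $\dot x_\nu\in E_\nu$, so (b) shows that $\dot w_\mu=H_{\mu\nu}\dot x_\nu$ is parallel to $w_\mu$. Thus the direction of $w_\mu$ is constant on the initial interval of regularity. It remains to bound $\|w_\mu\|$ away from zero on that interval.

Let $y=x(s_0)$ be a point of the path in that interval, and freeze all blocks other than $\nu$ and $\mu$. Write $x_\nu=(a,b)$, where $b$ is a scalar coordinate with $\partial g/\partial b\neq0$ at $y$. Near $y$, the zero set of $g$ is a graph $b=\varphi(a,x_\mu)$ over a product of balls, and it consists of regular points.

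The gradient $\nabla_{x_\mu}\varphi=-w_\mu/(\partial g/\partial b)$ is nonzero. Its direction does not depend on $a$, since varying $a$ traces a $\nu$-path of regular points. Hence the level sets through $y_\mu$ of any two of the functions $\varphi(a,\cdot)$ coincide near $y_\mu$. In other words, the germ of the hypersurface $S_\mu(x(s))$ at $y_\mu$ is locally constant in $s$.

Its second fundamental form at $y_\mu$, which is

$$M_{\mu\mu}(x(s))\,/\,\|w_\mu(x(s))\|,$$

is therefore constant on the interval. Since $E_\mu\ne\{0\}$ and $\nabla^2g$ is uniformly positive definite on $X$, the denominator is bounded away from zero. The interval of regularity is thus closed as well as open in $[0,1]$, and Step 1 follows.

*Step 2. The set $K(x(s))$ is constant along a $\nu$-path.*

Its $\nu$th factor is clearly constant. For $\mu\ne\nu$, let $f(s,y_\mu)$ be the value of $g$ at the point $y$ obtained from $x(s)$ by replacing block $\mu$ with $y_\mu$. If $f(s,y_\mu)=0$, then a $\mu$-path joins $x(s)$ to $y$. By Step 1, $w_\nu(y)$ is parallel to $w_\nu(x(s))$, so

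$$\partial_sf(s,y_\mu)=\langle w_\nu(y),\dot x_\nu(s)\rangle=0 .$$

Given $s_0$, choose $y^0_\mu$ with $f(s_0,y^0_\mu)<0$. For $s$ near $s_0$ and a unit vector $e$, define $\rho(s,e)>0$ by $f(s,y_\mu^0+\rho e)=0$. The implicit function theorem gives $\partial_s\rho=0$. So the $\mu$th factor is locally constant, and hence constant.

*Step 3.* Let $x\in\partial X$ be regular. Changing one block at a time, we obtain

$$y\in\prod_\nu S_\nu(x)\quad\Longrightarrow\quad y\text{ is a regular boundary point and }K(y)=K(x).\tag{7}$$

The convex hull of $\prod_\nu S_\nu(x)$ is $K(x)$, so (c) follows.

Finally, take for $y_\nu$ the point of $S_\nu(x)$ with outer normal $e_\nu$. By (7), each $w_\nu(y)$ is a positive multiple of $e_\nu$. Hence $y=z(r)$ and $K(x)=X^r$ for some $r\in\Delta$. Conversely, if each block of a point $x$ lies on the boundary of the corresponding factor of $X^r$, then (7) gives $K(x)=X^r$. The last assertions follow because $x$ is a GNE exactly when it solves $\mathrm{VI}(F,K(x))$. $\square$

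### 4.3 Necessity of Separability for Two Players

We call the set $X$ *separable* if there are compact convex sets $P_\nu\subseteq\Re^{n_\nu}$ and lower semicontinuous convex functions $f_\nu:P_\nu\to\Re$ such that

$$X=\Big\{x\in\prod_\nu P_\nu\ \Big|\ \sum_\nu f_\nu(x_\nu)\le0\Big\}.$$

This is a property of the set. The given function $g$ need not be a sum.

**Theorem 4.2.** *Let $N=2$ and let Assumption B hold. Then $p^*=1$ if and only if $X$ is separable.*

*Proof.* Suppose $X$ is separable, and let $x\in\partial X$ be regular. Both sections through $x$ meet the interior of $X$. So each $x_\nu$ is interior to $P_\nu$, and $f_\nu$ is continuous at $x_\nu$. It follows that $f_1(x_1)+f_2(x_2)=0$ and

$$K_\nu(x_{-\nu})=\{y\in P_\nu\mid f_\nu(y)\le f_\nu(x_\nu)\}.$$

Thus $K(x)\subseteq X$, and $p^*=1$ by Theorem 4.1.

Conversely, suppose $p^*=1$. For $r=(t,1-t)$ with $0<t<1$, write $z(t):=z(r)$ and $X^r=K_1^t\times K_2^t$. Let $h_\nu(\cdot,t)$ be the support function of $K_\nu^t$. We shall find one change of the variable $t$ that makes all these support functions concave in the new variable.

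*Step 1. The sets $K_1^t$ grow and the sets $K_2^t$ shrink.*

Write $\nabla g(z(t))=\gamma(t)\,(te_1,(1-t)e_2)$ with $\gamma>0$, and put $\zeta_\nu:=\langle e_\nu,\dot z_\nu\rangle$. Tangency gives $t\zeta_1+(1-t)\zeta_2=0$. Since $\dot z\ne0$, we also have

$$0<\dot z^T\nabla^2g(z)\dot z=\gamma(\zeta_1-\zeta_2).$$

Hence $\zeta_1>0>\zeta_2$.

For unit vectors $u\in\Re^{n_1}$ and $v\in\Re^{n_2}$, let $y_1(u,t)\in\partial K_1^t$ and $y_2(v,t)\in\partial K_2^t$ be the points with outer normals $u$ and $v$. They are $C^1$ in $t$ by the implicit function theorem. Put

$$a_u(t):=\partial_th_1(u,t)=\langle u,\dot y_1\rangle,\qquad b_v(t):=-\partial_th_2(v,t)=-\langle v,\dot y_2\rangle .$$

At $(y_1(u,t),z_2(t))$, the vectors $w_1$ and $w_2$ are positive multiples of $u$ and $e_2$, by (7). Differentiating $g(y_1(u,t),z_2(t))=0$ therefore gives $a_u>0$. In the same way, $b_v>0$.

*Step 2. For all $u$ and $v$, the ratio $\varrho:=a_u/b_v$ is nonincreasing.*

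By (7), the curve $(y_1(u,t),y_2(v,t))$ lies in $\partial X$, and the outer normal along it has the form $(u,\beta(t)v)$ with $\beta>0$. Tangency gives $a_u-\beta b_v=0$, so $\beta=\varrho$. Monotonicity of $N_X$ now yields

$$\big(\varrho(t')-\varrho(t)\big)\big(h_2(v,t')-h_2(v,t)\big)\ge0 .$$

Since $h_2(v,\cdot)$ is strictly decreasing, the claim follows.

*Step 3. The change of variable.*

For $t<t'$, define

$$A(t,t'):=\sup\sum_{j=1}^l\log\frac{a_{u_j}(t_j)}{a_{u_j}(t_{j-1})},$$

where the supremum is over all partitions $t=t_0<\dots<t_l=t'$ and all unit vectors $u_1,\dots,u_l$. By Step 2,

$$\log\frac{a_u(t')}{a_u(t)}\le A(t,t')\le\log\frac{b_v(t')}{b_v(t)}\qquad\text{for all }u,v.\tag{8}$$

Splitting an interval of a partition while keeping its vector $u_j$ does not change the sum. Hence $A$ is additive over adjacent intervals, and $A(t,t')=\log(c(t')/c(t))$ for some positive function $c$. By (8), $c$ is continuous, every $a_u/c$ is nonincreasing, and every $b_v/c$ is nondecreasing.

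In particular, $c$ is at most a constant times $a_u$ on $(0,\frac12]$, and at most a constant times $b_v$ on $[\frac12,1)$. Since $X$ is bounded, $a_u$ and $b_v$ are integrable, and so is $c$. Thus $\sigma(t):=\int_0^tc$ maps $(0,1)$ onto a bounded interval $(0,\bar\sigma)$.

We now regard $h_1$ and $h_2$ as functions of $\sigma$. Their derivatives are $a_u/c$ and $-b_v/c$, so both are concave. We extend them to $[0,\bar\sigma]$ by continuity.

*Step 4. The summands.*

The sets

$$D_\nu:=\{(y,\sigma)\in\Re^{n_\nu}\times[0,\bar\sigma]\mid\langle u,y\rangle\le h_\nu(u,\sigma)\text{ for all unit }u\}$$

are compact and convex. So is

$$Y:=\{x\mid(x_1,\sigma)\in D_1\text{ and }(x_2,\sigma)\in D_2\text{ for some }\sigma\}.$$

The points of $Y$ obtained with $0<\sigma<\bar\sigma$ form the union of the sets $X^r$. They lie in $X$ by Theorem 4.1(c), and they are dense in $Y$ by convexity. Thus $Y\subseteq X$. On the other hand, every regular boundary point of $X$ lies in some $X^r$, as shown in the proof of Theorem 4.1. These points are dense in $\partial X$, so $X\subseteq Y$.

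Let $P_\nu$ be the projection of $D_\nu$ to $\Re^{n_\nu}$, and define

$$f_1(y):=\min\{\sigma\mid(y,\sigma)\in D_1\},\qquad f_2(y):=-\max\{\sigma\mid(y,\sigma)\in D_2\}.$$

These functions are convex and lower semicontinuous. The slices of $D_1$ grow with $\sigma$ and those of $D_2$ shrink. Therefore

$$X=Y=\{x\in P_1\times P_2\mid f_1(x_1)+f_2(x_2)\le0\}.\qquad\square$$

The condition $n_\nu\ge2$ cannot be dropped. A tilted ellipse in the plane has $p^*=1$ by Proposition 4.1, but it is not separable, because its horizontal sections are not nested. The restriction to two players is also necessary.

**Example 3.** Let $N=3$, $n_\nu\ge2$, and

$$g(x)=\|x\|^2+\|x\|^6+\varepsilon\|x_1\|^4\|x_2\|^2-2 .$$

The Hessian of $\|x\|^6$ is at least $6\|x\|^4\,\mathrm{Id}$, so Assumption B holds for small $\varepsilon>0$. Each $w_\nu$ is a positive multiple of $x_\nu$, and for $\nu\ne\mu$ the block $H_{\nu\mu}$ is a multiple of $x_\nu x_\mu^T$. Hence Theorem 4.1(b) holds and $p^*=N-1$.

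Suppose $X$ were separable. Each $P_\nu$ would contain the unit ball, so $\sum_\nu f_\nu$ would vanish at all boundary points with $\max_\nu\|x_\nu\|<1$. Identify $s\in[0,1)^3$ with the point $(\sqrt{s_\nu}\,e_\nu)_\nu$. For $0<\tau<1$, both $(\tau,0,1-\tau)$ and $(0,\tau,1-\tau)$ are boundary points. This gives

$$f_1(\sqrt\tau e_1)-f_1(0)=f_2(\sqrt\tau e_2)-f_2(0).$$

Membership of $s$ in $X$ would then be unaffected by exchanging $s_1$ and $s_2$. But at a boundary point with $0<s_1<s_2$, this exchange makes $g$ positive. So $X$ is not separable, although it has the resource-directed parametrization of Theorem 4.1.

## 5 Concluding Remarks

For the regular GNEs of strongly monotone games, the number of parameters that a family of VIs needs is given by (2), once an arbitrarily small loss of modulus is allowed. The first term in (2) is the familiar count of price differences. The second term vanishes for separable constraints, but otherwise it can be so large that no family uses fewer parameters than a listing of the strategies of all players but one.

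Three questions remain open. First, we have not determined whether $p^*$ parameters suffice with loss exactly $0$ when the Hessians are singular or strict complementarity fails. Second, our results do not cover GNEs that violate the LICQ. Third, the charts in Theorem 3.1 are local. For computation it would be useful to have explicit global families, like that of Remark 4.1, for wider classes of constraints.
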